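# The price of keeping a lifted inequality conic

Claude

*Autonomous unpublished manuscript*

**Abstract** Conic lifting extends a conic inequality from a restriction of a mixed-integer set to the whole set. A second-order cone inequality is also a family of linear inequalities, which may be lifted separately. We determine how much is lost by keeping the inequality conic when the number $k$ of lifted variables is at least the number $p$ of terms under the norm. If each of the linear inequalities can be lifted, then the conic inequality can be lifted after its right-hand side is multiplied by a factor whose worst-case value is
$$p\sqrt{1-(p/k)^{2/p}}+O(\sqrt p\,).$$
For bounded sets and 0–1 variables, lifting needs no such multiplication, but the same worst-case factor reappears at a fractional point, even if $p$ lifted inequalities are used together. We also give an example in which lifting integer variables one at a time in a given order loses exponentially more than lifting them simultaneously.

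**Keywords** Lifting · Second-order cone · Integer programming · Sphere covering

**Mathematics Subject Classification** 90C11 · 90C25 · 52A23

## 1 Introduction

Let $S$ be a mixed-integer set in variables $(x,z)$, where $z\in\mathbb R^k$. Suppose that the restriction of $S$ to $z=0$ satisfies the second-order cone inequality
$$\|s\|\le t, \tag{1}$$
where $s\in\mathbb R^p$ and $t\in\mathbb R$ are affine functions of $x$. We call (1) the *seed*. Any other fixing of $z$ reduces to this one by translation. The conic lifting of Atamtürk and Narayanan [1] looks for a matrix $F$ and a vector $g$ such that
$$\|s-Fz\|\le t+g'z \tag{2}$$
is valid for $S$. They characterize the valid coefficients through lifting sets and show that superadditivity makes the lifting order irrelevant.

The seed is equivalent to the linear inequalities $\theta's\le t$ for all unit vectors $\theta$. One may therefore also use classical lifting [19] to obtain valid inequalities
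$$\theta's\le t+g_\theta'z, \tag{3}$$
with a separate vector $g_\theta$ for each $\theta$. Inequality (2) is exactly the case in which $g_\theta=g+F'\theta$ is affine in $\theta$. A conic solver treats it as one constraint, which is the motivation given in [1]. We ask what this convenience costs. The answer limits every method that produces inequalities of the form (2), however its coefficients are computed.

We know of no earlier estimate of this cost in the lifting literature. Richard and Tawarmalani [16] and Lodi et al. [15] lift linear inequalities for nonlinear and conic sets. Gu et al. [10] prove that lifting coefficients exist for bipartite bilinear sets when variables are fixed at their bounds. Requiring $g_\theta$ to be affine resembles the use of affine policies in robust optimization, whose effect on the optimal cost is studied by Bertsimas and Goyal [3].

The closest results come from convex geometry. Positive linear maps with values in a nonsimplicial cone need not have positive extensions; see, e.g., [8]. If $t$ is constant and $S$ is symmetric about the origin, lifting amounts to extending an operator between normed spaces, and the Kadets–Snobar theorem [12] bounds the loss by $\sqrt p$ for every $k$. Bárány and Füredi [2], Carl and Pajor [7], and Gluskin [9] show that the convex hull of $N\ge2p$ unit vectors has inradius $O(\sqrt{\log(N/p)/p})$ about the origin. Tikhomirov [18] treats $N\le 2p$, and Ivanov [11] recently found the exact value for $N=2p$.

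**Contributions** We measure the loss by the factor by which $t$ must be multiplied before a conic lifting exists, given that all the linear liftings (3) exist. For all $k\ge p$ we show that the worst case equals
$$\Lambda(p,k):=p\sqrt{1-(p/k)^{2/p}}$$
up to an additive $O(\sqrt p)$. The formula is asymptotically exact whenever $p$ and $k/p$ both tend to infinity. It then gives $(1+o(1))\sqrt{2p\log(k/p)}$ if $\log k=o(p)$, and $(1+o(1))\,p\sqrt{1-e^{-2\beta}}$ if $\log k\sim\beta p$. Thus, without symmetry, the loss grows with the number of lifted variables from order $\sqrt p$ to order $p$.

The lower bound holds for bounded mixed-integer linear sets, while the upper bound holds for arbitrary sets. The main step is Proposition 2. It extends the inradius bound of [2,7,9] from polytopes with few vertices to images of low-dimensional sections of $\ell_1$ balls, and from balls to ellipsoids, with the sharp leading constant. We then show that the same formula governs the strength of conic inequalities for 0–1 variables at fractional points.

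**Outline** In Sect. 2 we define the loss, state the main theorem, and derive a certificate of non-liftability. Sects. 3 and 4 prove the upper and lower bounds. Sect. 5 treats 0–1 variables, Sect. 6 gives the example on sequential lifting, and Sect. 7 contains closing remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B^p$ is its unit ball in $\mathbb R^p$, and logarithms are natural. The letters $C,C_1,C_2,c$ denote positive absolute constants; $C$ and $c$ may change from line to line.

## 2 Lifting with dilation

Only the values of $(s,t,z)$ on $S$ matter. We therefore work with an arbitrary set $\Gamma\subseteq\mathbb R^p\times\mathbb R\times\mathbb R^k$ of such triples.

**Definition 1** The seed is *linearly liftable* for $\Gamma$ if for every unit vector $\theta$ some inequality (3) is valid for $\Gamma$. For $\rho>0$, a *$\rho$-lifting* is a valid inequality
$$\|s-Fz\|\le\rho t+g'z. \tag{4}$$
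We let $\rho(p,k)$ be the infimum of all $\rho$ such that every $\Gamma$ with a linearly liftable seed has a $\rho$-lifting.

The lifted inequalities of [1] are the $1$-liftings, and linear liftability is necessary for one to exist. By linear programming duality, the seed is linearly liftable whenever $S$ lies in a polyhedron whose section $z=0$ is nonempty and satisfies (1).

Averaging (3) over $\pm\theta$ gives a valid inequality $t+\bar g'z\ge0$. Adding a multiple of it to the right-hand side of (4) increases $\rho$, so a $\rho$-lifting exists for every $\rho>\rho(p,k)$. Padding $z$ with zeros shows that $\rho(p,k)$ is nondecreasing in $k$.

*Example 1* Let
$$S=\Big\{(x,z)\in\mathbb R^p\times\mathbb Z^{p-1}:\ |x_i|\le1+z_i\ \ (i<p),\quad |x_p|\le1-\mathbf 1'z\Big\}.$$
The seed $\|x\|\le\sqrt p$ is linearly liftable. Put $z^i=pe_i-\mathbf 1$ for $i<p$ and $z^p=-\mathbf 1$. Both points $(\pm pe_i,z^i)$ lie in $S$, so (4) forces $\rho\sqrt p+g'z^i\ge p$. As the $z^i$ sum to zero, $\rho\ge\sqrt p$. This is the configuration of orthogonal segments familiar from bounds on the circumradius of a Minkowski sum [6].

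Our main result shows that with more variables the loss is larger.

**Theorem 1** *For all $k\ge p\ge1$ we have $\rho(p,k)\le p$ and*
$$|\rho(p,k)-\Lambda(p,k)|\le C\sqrt p .$$
*The lower bound holds already for bounded mixed-integer linear sets in which $z$ is integer.*

**Corollary 1** *For $k\ge p$, the value $\rho(p,k)$ is within absolute constant factors of $\min\{p,\sqrt{p\log(ek/p)}\}$.*

*Proof* By Theorem 1 and Example 1, $\rho(p,k)$ has the order of $\Lambda(p,k)+\sqrt p$. For $u\ge0$, the quantity $1-e^{-u}$ has the order of $\min\{1,u\}$. □

The next proposition turns the absence of a $\rho$-lifting into a geometric statement. For a subspace $Y\subseteq\mathbb R^N$, let $B_Y:=\{y\in Y:\|y\|_1\le1\}$.

**Proposition 1** *Suppose that the seed is linearly liftable for $\Gamma$ but has no $\rho$-lifting, and let $0<\varepsilon<1$. Then there are vectors $u_1,\dots,u_N\in B^p$, a subspace $Y\subseteq\mathbb R^N$ with $\dim Y\le p+k$, and a $p\times p$ matrix $M$ with $\operatorname{tr}M\ge(1-\varepsilon)\rho$ such that*
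$$MB^p\subseteq\Big\{\sum_iy_iu_i:\ y\in B_Y\Big\}. \tag{5}$$

*Proof* We first reduce to finitely many points. Choose a finite set of unit vectors, closed under negation, over which $\max\theta's\ge(1-\varepsilon)\|s\|$ for all $s$. The corresponding inequalities (3) define a polyhedral cone $\mathcal P\supseteq\Gamma$, and
$$(1-\varepsilon)\|s\|\le t\quad\text{whenever }(s,t,0)\in\mathcal P. \tag{6}$$
Their average is an inequality $t+\bar g'z\ge0$. On $\mathcal P$ it is tight exactly on the lineality space $V$ of $\mathcal P$.

By (6), the only point of $V$ with $z=0$ is the origin, so $s=F_0z$ on $V$ for some matrix $F_0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ whose kernel consists of the $z$-components of $V$. The linear map
$$\pi(s,t,z)=(s-F_0z,\ t+\bar g'z,\ \Pi z)$$
vanishes on $V$ and fixes all points with $z=0$. Hence $\pi(\mathcal P)$ is generated by finitely many vectors $(s_i,1,z_i)$. If a point of $\pi(\mathcal P)$ has last component zero, we may subtract an element of $V$ from a preimage to make $z=0$. So (6) also holds for $\pi(\mathcal P)$.

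A $\rho$-lifting for the points $(s_i,1,z_i)$, composed with $\pi$, would be a $\rho$-lifting for $\Gamma$. Therefore
$$\rho\le\inf_{F,g}\max_i\big(\|s_i-Fz_i\|-g'z_i\big)=\inf_{F,g}\max_{\lambda,\nu}\sum_i\big(\nu_i'(s_i-Fz_i)-\lambda_ig'z_i\big),$$
where $(\lambda,\nu)$ ranges over the compact convex set given by $\|\nu_i\|\le\lambda_i$ and $\sum_i\lambda_i=1$. The minimax theorem yields such a pair with
$$\sum_i\lambda_iz_i=0,\qquad\sum_i\nu_iz_i'=0,\qquad\sum_i\nu_i's_i\ge\rho .$$
Discard the indices with $\lambda_i=0$ and put
$$u_i=\nu_i/\lambda_i,\qquad M=(1-\varepsilon)\sum_i\nu_is_i',\qquad Y=\big\{\big(\lambda_i(\xi's_i-f'z_i)\big)_i:\ \xi\in\mathbb R^p,\ f\in\mathbb R^k\big\}.$$

It remains to prove (5). If $\|h\|_\infty\le1$ and $\sum_i\lambda_ih_iz_i=0$, then (6) gives
$$(1-\varepsilon)\Big\|\sum_i\lambda_i(1\pm h_i)s_i\Big\|\le1\pm\sum_i\lambda_ih_i .$$
The triangle inequality yields $(1-\varepsilon)\|\sum_i\lambda_ih_is_i\|\le1$. By linear programming duality,
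$$\min_f\sum_i\lambda_i|\xi's_i-f'z_i|=\max_h\ \xi'\sum_i\lambda_ih_is_i\le\frac{\|\xi\|}{1-\varepsilon}.$$
For $\xi\in B^p$ and a minimizer $f$, the vector with entries $y_i=(1-\varepsilon)\lambda_i(\xi's_i-f'z_i)$ lies in $B_Y$ and satisfies $\sum_iy_iu_i=M\xi$. □

## 3 The upper bound

In Proposition 1 we control $\dim Y$ but not $N$, so bounds for polytopes with few vertices do not apply. Instead, we cut $B_Y$ into a moderate number of pieces and bound the width of each piece.

For $d\ge1$ and $a\ge0$, let
$$\varphi_d(a):=\sqrt{d\,(1-e^{-2a/d})},\qquad\text{so that}\qquad\Lambda(p,k)=\sqrt p\;\varphi_p(\log(k/p)).$$
The function $\varphi_d^2$ is concave, vanishes at zero, and is at most $2a$. Hence the derivative of $\varphi_d$ is at most $\varphi_d(a)/(2a)\le1/\sqrt{2a}$, and
$$0\le\varphi_d(a)-\varphi_d(b)\le\sqrt{2a}-\sqrt{2b}\qquad(0\le b\le a). \tag{7}$$

The Gaussian width of a nonempty bounded set $T$ is $w(T):=\mathbb E\sup_{x\in T}\gamma'x$, where $\gamma$ is a standard Gaussian vector. We use three classical facts.

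1. *Sudakov's inequality* [13]. The set $T$ can be covered by at most $\exp(Cw(T)^2/\delta^2)$ balls of radius $\delta$.
2. *Gaussian concentration* [13]. If $f_1,\dots,f_K$ are $\sigma$-Lipschitz, then $\operatorname{Var}f_j(\gamma)\le\sigma^2$ and $\mathbb E\max_jf_j(\gamma)\le\max_j\mathbb Ef_j(\gamma)+\sigma\sqrt{2\log K}$.
3. *Lewis's theorem* [14]. For a nonzero subspace $Y\subseteq\mathbb R^N$ there are numbers $q_i\ge0$ and unit vectors $\zeta_i\in\mathbb R^{\dim Y}$ with $\sum_iq_i\zeta_i\zeta_i'=I$ and $Y=\{(q_i\zeta_i'\alpha)_i:\alpha\in\mathbb R^{\dim Y}\}$.

Fix a nonzero $Y$ with $\dim Y\le n$, together with such a representation. Taking traces gives $\sum_iq_i\le n$. The parameter of $y\in Y$ is $\alpha(y)=\sum_iy_i\zeta_i$, so $\|\alpha(y)\|\le\|y\|_1$. For real $m\in(0,n]$, an *$m$-cell* is a nonempty set of the form
$$\{y\in B_Y:\ \|\alpha(y)-\alpha(y^0)\|\le m^{-1/2}\},\qquad y^0\in Y.$$

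**Lemma 1** *For every $m$-cell $Z$, every $d\ge1$, and all $v_1,\dots,v_N\in B^d$,*
$$w\Big(\Big\{\sum_iy_iv_i:y\in Z\Big\}\Big)\le\varphi_d(\log(n/m))+\sqrt2 .$$

*Proof* Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Then
$$\Pr(|\theta_1|>u)\le(1-u^2)^{(d-1)/2}\qquad(0\le u<1).$$
This is trivial for $d=1$. For $d\ge2$, the variable $1-\theta_1^2$ has distribution $\mathrm{Beta}(\frac{d-1}2,\frac12)$, whose density ratio to $\mathrm{Beta}(\frac{d-1}2,1)$ is increasing, and the bound follows.

Define $\tau\in[0,1)$ by $(1-\tau^2)^{d/2}=m/n$, so that $\sqrt d\,\tau=\varphi_d(\log(n/m))$. Using $1-(\tau+u)^2\le1-\tau^2-u^2$, we get
$$\mathbb E(|\theta_1|-\tau)_+^2\le\int_0^{\sqrt{1-\tau^2}}2u\,(1-\tau^2-u^2)^{(d-1)/2}\,du=\frac{2(1-\tau^2)^{(d+1)/2}}{d+1}\le\frac{2m}{nd}.$$

Write $v_i'\theta=a_i+b_i$, where $a_i$ is the point of $[-\tau,\tau]$ nearest to $v_i'\theta$. Then $\mathbb Eb_i=0$ by symmetry, and $\mathbb Eb_i^2\le2m/(nd)$. For $y\in Z$ we have $y_i-y_i^0=q_i\zeta_i'(\alpha(y)-\alpha(y^0))$. The Cauchy–Schwarz inequality therefore gives
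$$\sum_iy_iv_i'\theta\le\tau+\sum_iy_i^0b_i+m^{-1/2}\Big(\sum_iq_ib_i^2\Big)^{1/2}.$$
The right-hand side does not depend on $y$, and its expectation is at most $\tau+\sqrt{2/d}$. Passing from $\theta$ to $\gamma$ multiplies the expected supremum by $\mathbb E\|\gamma\|\le\sqrt d$. □

The next lemma is an entropy estimate of the kind used by Bourgain et al. [5]. We derive the form we need from Lemma 1.

**Lemma 2** *For $0<m\le n$, the set $B_Y$ is a union of at most $\exp(Cm\log(en/m))$ $m$-cells.*

*Proof* Let $H(m)$ be the logarithm of the least number of $m$-cells needed. Then $H(m)=0$ for $m\le1$. By Lemma 1 with $v_i=\zeta_i$, the image under $\alpha$ of an $(m/4)$-cell has width at most $\sqrt{2\log(4n/m)}+\sqrt2$. Sudakov's inequality with $\delta=m^{-1/2}$ gives
$$H(m)\le H(m/4)+Cm\log(en/m).$$
Iterating, we obtain $H(m)\le C\sum_{j\ge0}4^{-j}m\log(4^jen/m)$, which is of the stated order. □

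**Proposition 2** *Let $k\ge p$, $\dim Y\le2k$, and $u_1,\dots,u_N\in B^p$. If $M$ satisfies (5), then its singular values $\sigma_1\ge\dots\ge\sigma_p$ satisfy $\sigma_1\le1$ and*
$$\sum_j\sigma_j\le\Lambda(p,k)+C\sqrt p .$$

*Proof* We may assume that $Y\ne\{0\}$, and we put $n=2k$. The right-hand side of (5) lies in $B^p$, so $\sigma_1\le1$.

For $\sigma\ge0$, let $E\subseteq MB^p$ be the ellipsoid obtained by shortening the semi-axes to $\min\{\sigma_j,\sigma\}$. Cover $B_Y$ by $m$-cells as in Lemma 2. By (5), $E$ is the union of its intersections with the images of these cells. The support function of each nonempty intersection is $\sigma$-Lipschitz, and Lemma 1 bounds its mean. Gaussian concentration thus bounds $w(E)$ from above. The variance bound, applied to the support function of $E$, gives $w(E)\ge(\sum_j\min\{\sigma_j,\sigma\}^2)^{1/2}-\sigma$. Together they yield, for all $\sigma\ge0$ and $0<m\le n$,
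$$\Big(\sum_j\min\{\sigma_j,\sigma\}^2\Big)^{1/2}\le\varphi_p\Big(\log\frac nm\Big)+\sqrt2+\sigma\Big(1+C_1\sqrt{m\log\frac{en}m}\Big). \tag{8}$$

We apply (8) twice. First we show that
$$\sigma_j\le C\sqrt{\ell_j/j},\qquad\text{where }\ell_j:=\log(en/j). \tag{9}$$
For $j<16$ this follows from $\sigma_j\le1$. For $j\ge16$, take $\sigma=\sigma_j$ and $m=cj/\ell_j$ with $c<1$. Then $\log(en/m)\le(2+\log(1/c))\,\ell_j$. For a small enough absolute constant $c$, the last term of (8) is therefore at most $\sigma_j\sqrt j/2$. The left-hand side is at least $\sigma_j\sqrt j$, and the remaining terms are at most $C\sqrt{\ell_j}$. This proves (9).

Now let $\ell=\log(en/p)$ and $J=\lceil p/\ell\rceil$. Since $\log(en\ell/p)\le2\ell$, inequality (9) gives
$$\sum_{j<J}\sigma_j\le C\int_0^{p/\ell}\sqrt{\frac{\log(en/u)}u}\,du\le C\sqrt p,\qquad\sigma_J\le\min\Big\{1,\frac{C\ell}{\sqrt p}\Big\}.$$
Apply (8) with $\sigma=\sigma_J$ and $m=p/\ell^3$. As $\log(en/m)\le4\ell$, the last term of (8) is bounded by an absolute constant. Moreover,
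$$\log(n/m)=\log(k/p)+\log2+3\log\ell,\qquad\ell=\log(k/p)+\log(2e).$$
By (7), $\varphi_p(\log(n/m))\le\varphi_p(\log(k/p))+C$. Hence
$$\sum_{j\ge J}\sigma_j\le\sqrt p\,\Big(\sum_{j\ge J}\sigma_j^2\Big)^{1/2}\le\Lambda(p,k)+C\sqrt p .$$
Adding the two sums completes the proof. □

Since $\operatorname{tr}M\le\sum_j\sigma_j$ and $p+k\le2k$, Propositions 1 and 2 with $\varepsilon\to0$ prove both upper bounds of Theorem 1.

## 4 The lower bound

The lower bound uses a random covering of the sphere by caps, in the tradition of Rogers [17] and Böröczky and Wintsche [4]. We include the construction because Sect. 5 needs centers with small denominators.

**Lemma 3** *There is an absolute constant $C_2$ with the following property. Let $k\ge p$ and suppose that*
$$\kappa:=\frac{\Lambda(p,k)-C_2\sqrt p}{p}>0 .$$
*Then there are integers $D\ge2$ and $N$ with $2DN\le k$, and vectors $a_1,\dots,a_N\in B^p$, such that*
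$$Da_i\in\mathbb Z^p,\qquad\|a_i\|_1\le D-1,\qquad\kappa B^p\subseteq\operatorname{conv}\{a_1,\dots,a_N\}.$$

*Proof* Put $L=\log(k/p)$, $h=\lceil L^2\rceil$, $D=2h$, and $b=L-\log(10D^3)$. Since $\kappa>0$ implies $\sqrt{2L}>C_2$, taking $C_2$ large ensures $L\ge1$ and $b\ge0$. If $p<h$, let all $p$ coordinates form one block. Otherwise, partition them into blocks with sizes in $[h,2h)$.

Consider a block of size $d$, so that $d<D$. Define $\tau\ge0$ by $(1-\tau^2)^{d/2}=e^{-b}$. The cap $\{\theta:\theta_1\ge\tau\}$ has normalized measure at least $e^{-b}/(2d)$. This is clear for $d=1$. For $d\ge2$, project the cap onto its base and use $\operatorname{vol}B^d\le2\operatorname{vol}B^{d-1}$.

The sphere has a $d^{-1/2}$-net with at most $(1+2\sqrt d)^d<e^{2d^2}$ points. Draw $\lceil4d^3e^b\rceil$ independent uniform unit vectors. By the union bound, with positive probability every net point has inner product at least $\tau$ with one of them. Fix such a choice and round all coordinates toward zero to multiples of $1/D$. This moves each vector by at most $d^{-1/2}$. The rounded vectors lie in $B^d$, have $\ell_1$-norm at most $\sqrt d\le D-1$, and satisfy
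$$\max_ia_i'x\ge\frac{\varphi_d(b)-2}{\sqrt d}\,\|x\|\qquad(x\in\mathbb R^d).$$

By (7), $\varphi_d(L)-\varphi_d(b)\le\sqrt2\log(10D^3)/\sqrt L\le C$. Either $d=p$, or $d\ge L^2$. In the second case,
$$\varphi_d(L)^2\ge2L-2L^2/d\ge\varphi_p(L)^2-2 .$$
In both cases $\varphi_d(b)-2\ge\varphi_p(L)-C_2=\kappa\sqrt p$ if $C_2$ is large enough.

Now collect the vectors of all blocks, extended by zeros. Their number is $N\le5pD^2e^b=k/(2D)$. If $a_i'x\le1$ for all $i$, then each block of $x$ of size $d$ has squared norm at most $d/(\kappa^2p)$, so $\|x\|\le1/\kappa$. Taking polars gives the inclusion. □

Let $A$ be the matrix with rows $a_i'$.

*Proof of the lower bound in Theorem 1* There is nothing to prove if $\kappa\le0$. Otherwise, for integers $U\ge1$ consider the bounded sets
$$S_U=\{(x,z)\in\mathbb R^p\times\mathbb Z^N:\ Ax\le\mathbf 1+z,\ \|z\|_\infty\le U\}.$$
The seed $\|x\|\le1/\kappa$ is linearly liftable for each of them. Suppose that each $S_U$ has a $\rho$-lifting
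$$\|x-Fz\|\le\rho/\kappa+g'z,$$
and let $F_i$ denote the columns of $F$. The points $(0,\pm e_i)$ give $\|F_i\|+|g_i|\le\rho/\kappa$. Passing to a convergent subsequence, we obtain one pair $(F,g)$ that is valid for all $U$.

We test this pair on three kinds of points, with $j\to\infty$ through the integers.

1. The points $(0,je_i)$ give $\|F_i\|\le g_i$.
2. The point $(0,-\mathbf 1)$ gives $\sum_ig_i\le\rho/\kappa$.
3. Adding the inequalities at $\pm jD(e_l,Ae_l)$ gives $jD\|e_l-FAe_l\|\le\rho/\kappa$. Hence $FA=I$.

It follows that
$$p=\operatorname{tr}FA=\sum_ia_i'F_i\le\sum_ig_i\le\rho/\kappa .$$
So for every $\rho<p\kappa=\Lambda(p,k)-C_2\sqrt p$, some $S_U$ has no $\rho$-lifting. □

## 5 Lifting 0–1 variables

The sets of Sect. 4 fix general integer variables strictly between their bounds. If $S$ is bounded and $z$ is binary, a $1$-lifting always exists [1, Propositions 1 and 4]. Here we show that the loss then moves into the coefficients.

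Let $\bar z\in[0,1]^k$ be nonzero. We say that *linear lifting achieves radius $r$ at $\bar z$* if for every unit vector $\theta$ there is a valid inequality (3) with $g_\theta'\bar z\le r$. On the slice $z=\bar z$ these inequalities imply $\|s\|\le t+r$.

**Theorem 2** *Let $k\ge p$.*

(a) *Suppose that $z\in\{0,1\}^k$ on $S$ and that linear lifting achieves radius $r$ at $\bar z$. Then, for some $\rho\le\Lambda(p,k)+C\sqrt p$, there is a valid inequality (4) that reads $\|s\|\le\rho(t+r)$ on the slice $z=\bar z$.*

(b) *Suppose that $\Lambda(p,k)>C\sqrt p$. Then there are a bounded mixed 0–1 linear set with at most $k$ binary variables, a seed, and a point $\bar z$ at which linear lifting achieves a radius $r>0$, with the following property. Any $p$ valid inequalities (4), with any values of $\rho$, are all satisfied by some point $(s,0,\bar z)$ with*
$$\|s\|\ge\big(\Lambda(p,k)-C\sqrt p\,\big)\,r .$$

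Part (b) covers $\rho=1$. It therefore applies to every inequality obtained from the seed by sequential, sequence-independent, or simultaneous conic lifting.

*Proof* (a) Put $\omega(z)=\mathbf 1'z/\mathbf 1'\bar z$, which is nonnegative on $S$. Let $\tilde t=t+r\omega(z)$ and $\tilde z=z-\omega(z)\bar z$. The inequalities (3) imply $\theta's\le\tilde t+g_\theta'\tilde z$ on $S$. Theorem 1 gives a valid inequality $\|s-F\tilde z\|\le\rho\tilde t+g'\tilde z$. It has the form (4) in $(s,t,z)$, and at $z=\bar z$ we have $\tilde z=0$ and $\tilde t=t+r$.

(b) Take $A$, $D$, $N$, and $\kappa$ from Lemma 3. Introduce binary variables $z^+_{il}$ and $z^-_{il}$ for $i\le N$ and $l\le D$, and write $v_i^\pm=\sum_lz_{il}^\pm$. Let
$$S=\big\{(s,t,z)\in\mathbb R^p\times[0,1]\times\{0,1\}^{2DN}:\ As\le\kappa t\mathbf 1+v^+-v^-\big\}.$$
Let $\bar z^+_{il}=\frac12+\frac1D$ and $\bar z^-_{il}=\frac12$, so that $v^+-v^-=\mathbf 1$ at $\bar z$. For a unit vector $\theta$, write $\kappa\theta=A'y$ with $y\ge0$ and $\mathbf 1'y=1$. Then $\theta's\le t+y'(v^+-v^-)/\kappa$ is valid for $S$. Hence linear lifting of the seed $\|s\|\le t$ achieves radius $r=1/\kappa$ at $\bar z$.

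Consider a valid inequality (4). At $(t,z)=(0,\bar z)$ it reads $\|s-f\|\le R$, where $f=F\bar z$ and $R=g'\bar z$. We claim that
$$R\ge\sqrt{(p-1)^2+\|f\|^2}. \tag{10}$$
Averaging over permutations of the index $l$ preserves validity, $f$, and $R$. So we may assume that $Fz$ and $g'z$ depend only on $(v^+,v^-)$.

The table lists points of $S$ with $t=0$, each with a weight $\lambda$ and a vector $\nu$ such that $\|\nu\|\le\lambda$. Here $i\le N$, $j\le p$, and $(\cdot)_+$ is the componentwise positive part.

| $s$ | $v^+$ | $v^-$ | $\lambda$ | $\nu$ |
|---|---|---|---|---|
| $0$ | $e_i$ | $0$ | $1$ | $-a_i$ |
| $\pm De_j$ | $(\pm DAe_j)_+$ | $(\mp DAe_j)_+$ | $1/(2D)$ | $\pm e_j/(2D)$ |
| $0$ | $e_i$ | $e_i$ | $(D-\lVert a_i\rVert_1)/2$ | $a_i/2$ |

Summing over all these points gives
$$\sum\lambda s=0,\qquad\sum\lambda v^+=\Big(\frac D2+1\Big)\mathbf 1,\qquad\sum\lambda v^-=\frac D2\,\mathbf 1,$$
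$$\sum\nu s'=I,\qquad\sum\nu(v^+)'=\sum\nu(v^-)'=0 .$$
Let $\eta=s-Fz$ at each point. Then $\sum\lambda\eta=-f$ and $\sum\nu\eta'=I$, and validity gives $\sum\lambda\|\eta\|\le R$. Let $\Pi$ be the orthogonal projection onto a hyperplane orthogonal to $f$. Then
$$p-1=\sum\nu'\Pi\eta\le\sum\lambda\|\Pi\eta\|,\qquad\|f\|\le\sum\lambda\|(I-\Pi)\eta\| .$$
The triangle inequality for the plane vectors $\lambda(\|\Pi\eta\|,\|(I-\Pi)\eta\|)$ now yields (10).

Given $p$ valid inequalities with centers $f_1,\dots,f_p$, choose $s$ of norm $p-1$ orthogonal to $f_1,\dots,f_{p-1}$, with $s'f_p\ge0$. By (10), the point $(s,0,\bar z)$ satisfies all of them. Finally, $\|s\|/r=(p-1)\kappa\ge\Lambda(p,k)-C_2\sqrt p-1$. □

The number $p$ of inequalities in part (b) cannot be raised to $2p$ for linear inequalities: those with $\theta=\pm e_j$ already give $\|s\|\le\sqrt p\,(t+r)$ at $\bar z$. Together with Lemma 3, this shows that for $2p\le K\le e^p$, some $K$ of the linear inequalities (3) achieve a factor $O(\sqrt{p/\log(K/p)})$. In the worst case, $K$ conic inequalities do no better.

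**Proposition 3** *For every $p$ there are a bounded mixed 0–1 set with $p+1$ binary variables, a seed, and a point $\bar z$ at which linear lifting achieves radius $r=\sqrt p$, with the following property. Any $K\ge2p$ valid inequalities (4) are all satisfied by some point $(s,0,\bar z)$ with $\|s\|\ge c\,r\sqrt{p/\log(K/p)}$.*

*Proof* Let $z=(z_0,\dots,z_p)$ be binary and $0\le t\le1$. Define $S$ by the conic quadratic representable constraint
$$\operatorname{dist}\Big(s,\ \prod_{i=1}^p[-z_i,z_i]\Big)\le t+\sqrt p\,z_0 .$$
At $z=0$ this is the seed $\|s\|\le t$. The valid inequalities $\theta's\le t+\sqrt p\,z_0+\sum_i|\theta_i|z_i$ achieve radius $\sqrt p$ at $\bar z=\frac12\mathbf 1$.

Testing (4) at $t=0$ and $z=e_i$ gives $g_i\ge\sqrt{1+\|F_i\|^2}$ for $i\ge1$, and $g_0\ge\sqrt p+\|F_0\|$. With $f=F\bar z$ and $R=g'\bar z$, the triangle inequality yields $R^2\ge p^2/4+\|f\|^2$ and $R\ge\sqrt p/2+\|f\|$. Hence
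$$R^2-\|f\|^2\ge p^2/8+\sqrt p\,\|f\|/2 .$$
So $(s,0,\bar z)$ satisfies (4) whenever $\|s\|^2\le p^2/8$ and $u's\le\sqrt p/4$, where $u=-f/\|f\|$, or $u=0$ if $f=0$.

Let $u_1,\dots,u_K$ be the vectors obtained from the $K$ inequalities. If $\{s:u_i's\le1\text{ for all }i\}\subseteq\delta B^p$, then by polarity (5) holds with $Y=\mathbb R^K$ and $M=I/\delta$. Proposition 2 with $k=K$ gives $\delta\ge c\sqrt{p/\log(K/p)}$, which is the bound of [2,7,9]. Scaling by $\sqrt p/4$, and decreasing $c$ so that $\|s\|^2\le p^2/8$, produces the required point. □

## 6 An illustrative example on sequential lifting

The upper bound of Theorem 1 chooses all coefficients together, whereas the basic procedure of [1] is sequential. The next example shows that taking the least dilation at each step can be far worse.

*Example 2* Let $x\in\mathbb R^{k+1}$, with coordinates indexed by $0,\dots,k$. In $\mathbb R^k$ put $y^0=0$, $y^j=e_1+\dots+e_j$, and $z^j=y^{j-1}-e_j$. Let $P$ be the convex hull of the points
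$$(\pm2^{j/2}e_j,\ z^j)\quad(j=1,\dots,k),\qquad(\pm2^{k/2}e_0,\ y^k),$$
and let $S=\{(x,z)\in P:z\in\mathbb Z^k\}$.

The points $z^1,\dots,z^k,y^k$ are affinely independent, and $y^{j-1}=(y^j+z^j)/2$. So the slice of $P$ over $y^{j-1}$ is the Minkowski average of the slices over $y^j$ and $z^j$, which are symmetric and lie in orthogonal subspaces. By downward induction, the slice over $y^j$ has radius $2^{j/2}$. The section $z_{j+1}=\dots=z_k=0$ of $P$ is the convex hull of the slices over $z^1,\dots,z^j,y^j$, so it satisfies $\|x\|\le2^{j/2}$. In particular, $\|x\|\le1$ is a linearly liftable seed.

Lift $z_1,\dots,z_k$ in this order, each time with the least possible dilation. Suppose that the inequality before step $j$ is $\|x\|\le2^{(j-1)/2}$. The next one has the form $\|x-F_jz_j\|\le\rho+g_jz_j$, and the slices over $y^j$ and $z^j$ force
$$\rho\pm g_j\ge\sqrt{2^j+\|F_j\|^2}.$$
The least value is $\rho=2^{j/2}$, attained only by $F_j=0$ and $g_j=0$. The procedure thus ends with dilation $2^{k/2}$.

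On the other hand, let $\rho+g'z$ be the affine function with value $2^{j/2}$ at each $z^j$ and $2^{k/2}$ at $y^k$. Then $\|x\|\le\rho+g'z$ is valid for $S$. Since $0=\sum_j2^{-j}z^j+2^{-k}y^k$, its dilation is
$$\rho=\sum_{j=1}^k2^{-j/2}+2^{-k/2}<1+\sqrt2 .$$

## 7 Final remarks

For $k\ge p$ we have determined, up to $O(\sqrt p)$, the worst-case loss from lifting a second-order cone inequality as a single conic constraint. The loss never exceeds $p$, so it is at most $2$ for the three-dimensional cone used in the application of [1]. For large cones it is substantial, and no improvement in the computation of lifting sets can remove it. This argues for lifting small cones, for lifting general integer variables simultaneously, and for retaining the linear liftings when the cone is large.

Our upper bound is an existence statement and does not give an efficient algorithm. We have not identified the term of order $\sqrt p$, and we have not treated $k<p$ or cones other than the second-order cone. A corresponding formula for semidefinite seeds would be of particular interest.
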